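# The K-user Perturbative Optical WDM Channel with Peak Power Constraints: A Capacity Region Outer Bound and Conditions for a Constant Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-phase modulation turns a wavelength division multiplexed (WDM) link into an interference channel. We study its first-order perturbative model with $K$ users, finite memory, nonnegative coefficients coupling every pair of users, and a common peak power $P$ and noise variance $\sigma^2$. The known outer bound on the capacity region is a cuboid. We cut it down to an explicit polytope, which is an outer bound up to a constant independent of $P$ and $\sigma$. The polytope is achievable to within a constant gap for two users, for three users with reciprocal coefficients, and for any $K$ if the coefficient ratios are algebraic or $P\le\sigma^{10/43}$. It is tight to first order for almost all coefficients, and for all coefficients if $P\ge1$. In particular, for all coefficients the sum capacity is flat up to a constant on $\sigma^{2/3}\le P\le\sigma^{2/9}$, and its high-power pre-log is $9K/4$, whereas the cuboid allows $3K$.

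## I. Introduction

The users of a WDM system occupy different wavelengths of one fiber. Through the Kerr effect, the intensity of each signal alters the phases of the others, and dispersion spreads this cross-phase modulation (XPM) over several symbols. When XPM is treated as noise, achievable rates peak at a finite power. This peak is called the nonlinear Shannon limit [5], [6]. The capacity of one user, however, depends on what the others transmit [7], so the natural object of study is the capacity region.

Taghavi, Papen and Siegel [8] analyzed WDM as a multiple access channel. Ghozlan and Kramer [9] introduced interference focusing for simplified interference channel models. The closest work to ours is that of Ramachandran, Liga, Barreiro and Alvarado [1] (see also [2]). For the model considered here, their main theorem bounds each rate separately, and each bound is achievable on its own to within $\log e$ bits. Whether the users can approach these bounds together was left open. A two-user perturbative model with per-codeword power constraints appears in [3]. The recent paper [4] treats average power constraints, and its outer bound is again a cuboid.

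This paper makes two contributions, under the assumptions of Sec. II-A. (i) We prove sum-rate and weighted sum-rate bounds for any number of users and any finite memory. (ii) We show that these bounds describe the entire capacity region, to within a constant or to first order, under the conditions of Theorem 2.

The converse combines entropies in the pattern of El Gamal and Costa [10] and its Gaussian versions [11], [12]. The new difficulty is that the interference gains depend on the transmitted amplitudes and can change at every symbol. The inner bound uses the noise-level signal splitting of [11], real interference alignment [13], [14], multi-scale inputs as in [15], and the averaging idea in Kaufman's proof of the projection theorem [16].

*Notation convention:* Logarithms are binary. We write $u^\pm=\max(\pm u,0)$ and $[u]_t=\min(u^+,t)$. Scalar operations act entrywise on vectors, $\langle x\rangle$ is the mean of the entries of $x$, and $\mathsf D_x=\operatorname{diag}(2^{x_i})$. Constants $C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on $K$, the memory and the coefficients. They never depend on $P$, $\sigma$ or the blocklength $n$. Terms $o(1)$ vanish as $n\to\infty$.

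*Paper organization:* Sec. II gives the model, Sec. III states the results, and Sec. IV concludes. The main proofs are in the appendices.

## II. Preliminaries

### A. Channel Model

For $K\ge2$ users, the model of [1] is

$$Y_k[i]=X_k[i]\bigl(1+\jmath S_k[i]\bigr)+N_k[i],\qquad S_k[i]=\sum_{w\ne k}\sum_{m=-M}^{M}c_{k,w}^m|X_w[i-m]|^2. \tag{1}$$

The inputs satisfy $|X_k[i]|^2\le P$ and vanish outside $1\le i\le n$. The noise is i.i.d. circularly symmetric Gaussian with variance $\sigma^2$ per real dimension. Throughout, we assume

$$c_{k,w}^m\ge0,\qquad \bar c_{k,w}\triangleq\sum_m c_{k,w}^m>0\quad\text{for all }k\ne w.$$

The phrase "all coefficients" refers to this class. Put

$$p=\min(1,P),\quad g_0=\min(1,1/P),\quad \delta=\sigma g_0^{3/2},\quad a=\log\frac1\delta,\quad b=\log\frac1p .$$

Scaling the inputs by $g_0^{1/2}$ and the outputs by $g_0^{3/2}$ gives the equivalent channel

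$$Y_k[i]=X_k[i]\bigl(g_0+\jmath S_k[i]\bigr)+N_k[i],\qquad |X_k[i]|^2\le p, \tag{2}$$

with noise variance $\delta^2$ per real dimension. All proofs use (2). Note that $p=1$ or $g_0=1$, and that $P^3>\sigma^2$ is equivalent to $2a>3b$.

### B. Information-theoretic Preliminaries

User $k$ encodes an independent uniform message $M_k$ of rate $R_k$, which is decoded from $Y_k^n$ alone. The capacity region $\mathcal C_K$ is the closure of the set of rate tuples achievable with vanishing error probability. It is convex by time sharing. The outer bound of [1, Theorem 1] reads

$$R_k\le\log\Bigl(1+\frac{P}{2\sigma^2}\Bigl(1+\Bigl(P\sum_{w\ne k}\bar c_{k,w}\Bigr)^2\Bigr)\Bigr)=(2a-b)^++O(1). \tag{3}$$

We use one standard coding result. Suppose the inputs obey the peak constraint, and are stationary and mutually independent given a time-sharing variable $\zeta$. Then the rates

$$\liminf_{n\to\infty}\tfrac1n I(X_k^n;Y_k^n\mid\zeta),\qquad 1\le k\le K, \tag{4}$$

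are simultaneously achievable. To see this, send blocks of $n+2M$ symbols, keep the central $n$ outputs, and use point-to-point random codes on the resulting memoryless channel [17, Ch. 6].

**Definition 1.** If $P^3\le\sigma^2$, let $\mathcal R=[0,(2a-b)^+]^K$. Otherwise put

$$v_1=\bigl(\tfrac43a,\ \tfrac43a\bigr),\quad v_2=\bigl(2a-b,\ \tfrac12a+\tfrac54b\bigr),\quad v_3=\bigl(a+\tfrac52b,\ 3a-\tfrac{17}2b\bigr),$$

and let $\mathcal R$ consist of the nonnegative tuples satisfying, for all $k\ne w$ and $\lambda\in[0,1]$,

$$R_k\le 2a-b, \tag{5}$$

$$R_k+R_w\le 3a-b/2, \tag{6}$$

$$(1+\lambda)R_k+R_w\le\max_{(x,y)\in\{v_1,v_2,v_3\}}\bigl[(1+\lambda)x+y\bigr]. \tag{7}$$

The right side of (7) is piecewise affine in $\lambda$, so $\mathcal R$ is a polytope.

## III. Main Results

Sec. III-A gives the outer bound, Sec. III-B gives matching inner bounds, and Sec. III-C evaluates them.

### A. Capacity Region Outer Bounds

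Our genie reveals the dyadic amplitude level of every symbol. XPM then acts through a triangular matrix whose rows and columns are scaled by these levels. Two lemmas control such matrices.

Let $\ell=a/3-b/2>0$ and $\psi(u)=\min(|u|,3\ell-u)$. Call an $n\times n$ matrix $\mathsf C$ *admissible* if it is lower triangular, has operator norm at most one, and has diagonal entries at least a fixed $c_0>0$. Let $s(\mathsf C;x,y)$ list the logarithms of the singular values of $\mathsf D_y\mathsf C\mathsf D_x$ in decreasing order.

**Lemma 1.** Let $\xi,\eta,\xi',\eta'\in[-a,\ell]^n$, where $\xi'$ and $\eta'$ are shifts of $\xi$ and $\eta$ by at most $M$ places, with the vacated entries arbitrary. For admissible $\mathsf C_1,\mathsf C_2$, put

$$\mu=s(\mathsf C_1;2\xi,\eta'),\qquad \nu=s(\mathsf C_2;2\eta,\xi').$$

Then, uniformly in $T\ge0$ and $\lambda\in[0,1]$,

$$\begin{aligned}\Psi&\triangleq 2\langle\xi\rangle+(2-\lambda)\langle\eta\rangle-(1-\lambda)\langle[\mu]_T\rangle-\langle[\nu]_T\rangle\\&\le\max\bigl\{0,\ (2\lambda-\tfrac12)\ell,\ (4-\lambda)\ell-(2-\lambda)T\bigr\}-\tfrac18\langle\psi(\nu)\rangle+O(1)+o(1).\end{aligned} \tag{8}$$

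The next lemma shows that the negative term in (8) pays for the genie.

**Lemma 2.** Let $x\in\mathbb Z_{\le0}^n$ and an invertible real matrix $\mathsf B$ with $\|\mathsf B\|\le2^{3\ell}$ be independent and take finitely many values. If $\nu$ lists the log singular values of $\mathsf D_x\mathsf B$, then

$$\tfrac1nH(x)\le\tfrac1{24}\mathbb E\langle\psi(\nu)\rangle+O(1).$$

*Proofs:* See Appendix A.

**Theorem 1.** For all $K$, $M$ and coefficients, there is a constant $\Delta$, independent of $P$ and $\sigma$, such that $R\in\mathcal C_K$ implies $(R-\Delta)^+\in\mathcal R$.

*Proof:* See Appendix B.

### B. Capacity Region Inner Bounds

At moderate powers, power control and time sharing suffice. At higher powers we align the intensities of the interferers. For $P^3>\sigma^2$, let $\omega=\delta p^{-3/2}<1$ and

$$X_k[i]=\tfrac12\sqrt{p\bigl(\zeta_k+(f_k*A_k)[i]+\omega W_k[i]\bigr)}\;e^{\jmath\Theta_k[i]}. \tag{9}$$

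Here $\zeta_k$, $W_k[i]$ and $\Theta_k[i]$ are uniform on $[1,2]$, $[0,1]$ and $[0,2\pi)$, respectively. The symbols $A_k[i]$ are i.i.d. on a finite subset of $[0,1]$. All these variables are independent, and $\zeta=(\zeta_k)_k$ is the time-sharing variable. Each $f_k$ is a fixed, nonzero, nonnegative finite filter with sum at most one. Thus $p/4\le|X_k[i]|^2\le p$.

Let $\bar H(J_k)$ be the entropy rate of the coarse interference $J_k=\sum_{w\ne k}c_{k,w}*f_w*A_w$. Let $D_1,\dots,D_K$ be independent, with $D_k$ distributed as the distance between two independent copies of $A_k[i]$.

**Lemma 3.** Choose any $w\ne k$ for each $k$. The inputs (9) simultaneously achieve rates

$$R_k\ge2a-b-\bar H(J_k)-\log\mathcal E_{k,w}-O(1),$$

where, for a suitable constant $C$,

$$\mathcal E_{k,w}=\mathbb E\left[\frac{1}{\omega+p^2D_w}\,\mathbf 1\Bigl\{\frac1C\le\frac{\omega+D_k}{\omega+p^2D_w}\le C\Bigr\}\right]. \tag{10}$$

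The constants do not depend on the laws of the $A_k[i]$.

*Proof:* See Appendix C.

**Theorem 2.** (a) There is a constant $\Delta$, independent of $P$ and $\sigma$, such that $R\in\mathcal R$ implies $(R-\Delta)^+\in\mathcal C_K$, provided one of the following holds:

1. $P\le\sigma^{10/43}$;
2. $K=2$;
3. $K=3$ and $c_{k,w}^m=c_{w,k}^m$ for all $k,w,m$;
4. all ratios of nonzero coefficients are algebraic numbers.

(b) For every $\varepsilon>0$, the same implication holds with gap $\varepsilon a^++\Delta_\varepsilon$, where $\Delta_\varepsilon$ is independent of $P$ and $\sigma$, provided one of the following holds:

5. $P\ge1$;
6. the vector of distinct nonzero coefficient values lies outside a set of Lebesgue measure zero.

*Proof:* See Appendix D.

**Remark 1.** The coefficients in [1] depend on $k,w$ only through $|k-w|$. Case 3 therefore covers the three-user system evaluated there.

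**Remark 2.** For unequal parameters, monotonicity gives Theorem 1 with $(\max P_k,\min\sigma_k)$ and Theorem 2 with $(\min P_k,\max\sigma_k)$. Bounded ratios among the $P_k$ and among the $\sigma_k$ thus change only the constants.

### C. Sum Capacity and Pre-log Region

For $\sigma<1$, define $\phi$ by the following table.

| Peak power | $\phi$ | Bound (3), up to $O(1)$ |
|---|---|---|
| $P\le\sigma^{2/3}$ | $\log^+(P/\sigma^2)$ | $\log^+(P/\sigma^2)$ |
| $\sigma^{2/3}\le P\le\sigma^{2/9}$ | $\frac23\log(1/\sigma^2)$ | $\log(P/\sigma^2)$ |
| $\sigma^{2/9}\le P\le\sigma^{2/11}$ | $\log(P^3/\sigma^2)$ | $\log(P/\sigma^2)$ |
| $\sigma^{2/11}\le P\le1$ | $\frac14\log(P/\sigma^6)$ | $\log(P/\sigma^2)$ |
| $P\ge1$ | $\frac34\log(P^3/\sigma^2)$ | $\log(P^3/\sigma^2)$ |

**Corollary 1.** The sum capacity is at most $K\phi+O(1)$. It equals $K\phi+O(1)$ if $P\le\sigma^{2/9}$, and for every $P$ in cases 2–4.

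*Proof:* For the upper bound, use (3) in the first row. In the other rows, add (6), or (7) with $\lambda=0$, over all pairs. Appendix D achieves $(\phi,\dots,\phi)$ to within a constant, and its Step 2 does so for all coefficients in the first two rows. ∎

**Corollary 2.** For all coefficients and fixed $\sigma$, the region $\mathcal C_K/\log P$ converges as $P\to\infty$ to

$$\{d\ge0:\ d_k\le3,\ \ d_k+d_w\le9/2\ \text{ for }k\ne w\}.$$

The sum pre-log is $9K/4$.

*Proof:* Here $b=0$ and $a/\log P\to3/2$, and (7) follows from (5) and (6). Apply Theorem 1 and case 5. ∎

The second row of the table is the nonlinear Shannon limit. In that range, no coding scheme exceeds it in sum rate by more than a constant. The later growth uses the dependence of $|1+\jmath S_k|$ on $S_k$, which arises because (1) does not conserve energy [1]. Our results concern the model (1), and we make no claim about the nonlinear Schrödinger equation. The constants are not optimized, so (3) may remain the better bound at moderate signal-to-noise ratios.

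## IV. Conclusions

Pairwise constraints describe the capacity region of (1) to within a constant, or to first order, in the cases of Theorem 2. A constant gap for all coefficients at all powers remains open. So does first-order tightness for the exceptional coefficients when $K\ge3$ and $\sigma^{10/43}<P<1$.

## Appendix A: Proofs of Lemmas 1 and 2

For admissible $\mathsf C$, the vector $s=s(\mathsf C;x,y)$ has three properties.

- **(S1)** $\langle s\rangle\ge\langle x+y\rangle+\log c_0$, by taking determinants.
- **(S2)** Each $s_j$ is nondecreasing in every entry of $x$ and $y$, and $s_j\le\max x+\max y$. Indeed, multiplication by a contraction cannot increase a singular value.
- **(S3)** $\langle s^+\rangle\ge\langle(x+y)^+\rangle+\log c_0$. Indeed, by Weyl's inequality [18, Sec. 3.3], the product of any $k$ eigenvalue moduli is at most that of the $k$ largest singular values. Here the eigenvalues are the diagonal entries.

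### Proof of Lemma 1

Put

$$V=(2\lambda-\tfrac12)^+\ell,\qquad T_*=\frac{(4-\lambda)\ell-V}{2-\lambda}.$$

The maximum in (8) equals $V+(2-\lambda)(T_*-T)^+$, and $[u]_T\ge[u]_{T_*}-(T_*-T)^+$. It therefore suffices to treat $T=T_*$. Define

$$\gamma=\min\Bigl(1-\lambda,\frac{2+\lambda}3\Bigr),\qquad\alpha=\frac{2-\lambda-\gamma}2,\qquad \frac\kappa\ell=\begin{cases}\dfrac{4-15\lambda+5\lambda^2}{4-\lambda^2},&\lambda\le\frac14,\\[2mm]\dfrac{1/2-\lambda}{2-\lambda},&\lambda\ge\frac14,\end{cases}$$

$$\theta=\min(2\kappa,\kappa/2),\qquad\beta=\frac{\gamma(\ell-\kappa)}{2\ell-\theta}.$$

Then $\alpha\ge1/2$, $-\ell/2\le\kappa\le\ell$ and $0\le\beta\le\gamma/2$. Substitution gives

$$\gamma(2\ell+\kappa)=(1-\lambda)T,\qquad3\ell\alpha+\beta(2\ell-\theta)=T,\qquad2-2\gamma-\alpha=V/\ell. \tag{11}$$

Moreover,

$$1-\alpha-\beta=\lambda/2+(\gamma/2-\beta)\ge1/8. \tag{12}$$

This is clear for $\lambda\ge1/4$. For $\lambda\le1/4$, it follows from

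$$\frac\gamma2-\beta=\frac{3\gamma\kappa}{8\ell-2\kappa}\ge\frac{\kappa}{4\ell}\ge\frac14-\frac{15}{16}\lambda .$$

Now truncate the row levels, setting

$$\tilde\mu=s(\mathsf C_1;2\xi,\min(\eta',\kappa)),\qquad\tilde\nu=s(\mathsf C_2;2\eta,\min(\xi',-\theta)).$$

By (S2), $\tilde\mu_j\le\min(\mu_j,2\ell+\kappa)$, $\tilde\nu_j\le\min(\nu_j,2\ell-\theta)$ and $\nu_j\le3\ell$. Hence

$$(1-\lambda)[\mu_j]_T\ge\gamma\tilde\mu_j^+,\qquad[\nu_j]_T\ge\alpha\nu_j+\beta\tilde\nu_j^++\tfrac18\psi(\nu_j). \tag{13}$$

The first inequality uses (11) and $\gamma\le1-\lambda$. The second uses $\alpha\ge1/8$ when $\nu_j\le0$, uses (12) when $0\le\nu_j\le T$, and uses (11) with $\alpha\ge1/8$ when $\nu_j\ge T$.

Average (13) over $j$. Apply (S1) to $\nu$ and (S3) to $\tilde\mu$ and $\tilde\nu$, and then use the entrywise bounds

$$(2\xi+\min(\eta',\kappa))^+\ge2\xi+(2\xi+\kappa)^-+\eta'-(\eta'-\kappa)^+,$$

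$$(2\eta+\min(\xi',-\theta))^+\ge(2\eta-\theta)^+-(\xi'+\theta)^-.$$

Each term on the right involves only one sequence, so removing the shifts costs $o(1)$. We obtain

$$\Psi\le\langle F_1(\xi)\rangle+\langle F_2(\eta)\rangle-\tfrac18\langle\psi(\nu)\rangle+O(1)+o(1),$$

where

$$F_1(u)=\frac V\ell u-\gamma(2u+\kappa)^-+\beta(u+\theta)^-,\qquad F_2(u)=\gamma(u-\kappa)^+-\beta(2u-\theta)^+.$$

It remains to show that $F_2\le0$ and $F_1\le V$ for $u\le\ell$.

The function $F_2$ is nonpositive for $u\le\kappa$, affine on $[\kappa,\ell]$, and zero at $\ell$. So $F_2\le0$.

If $\kappa\ge0$, then $\theta=\kappa/2$, and the last two terms of $F_1$ have a nonpositive sum. If $\kappa<0$, then $\lambda>1/2$, so $\beta\le1/4<V/\ell$. In that case $\theta\ge-\ell$ also gives $(u+\theta)^-\le\ell-u$. In both cases $F_1\le V$. ∎

### Proof of Lemma 2

We show that $x$ is close to one of $2^n$ vectors determined by $\mathsf B$. Order $\nu$ decreasingly and let $k=\#\{j:\nu_j>3\ell/2\}$. Then

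$$E\triangleq\sum_j\psi(\nu_j)=\sum_{j\le k}(3\ell-\nu_j)+\sum_{j>k}|\nu_j|.$$

Let $\mathsf A=\mathsf D_x\mathsf B\mathsf B^{\mathsf T}\mathsf D_x$. Its principal minors of order $k$ sum to the $k$th elementary symmetric function of its eigenvalues. There are at most $2^n$ such minors, so some index set $I$ of size $k$ satisfies

$$\tfrac12\log\det\mathsf A_{I,I}\ge\sum_{j\le k}\nu_j-n/2. \tag{14}$$

By Hadamard's inequality, the left side is at most $\sum_{i\in I}(x_i+3\ell)$. Therefore $\|x_I\|_1\le E+n/2$.

Write the eigenvalues of the Schur complement of $\mathsf A_{I,I}$ as $2^{2\nu'_j}$, for $k<j\le n$, in decreasing order. Its inverse is a principal submatrix of $\mathsf A^{-1}$, so interlacing gives $\nu'_j\ge\nu_j$. The determinant formula and (14) give $\sum_{j>k}(\nu'_j-\nu_j)\le n/2$. Hence

$$\sum_{j>k}|\nu'_j|\le E+n/2. \tag{15}$$

The $\nu'_j$ are the log singular values of $\mathsf D_{x_{I^c}}\mathsf B_I$, where $\mathsf B_I$ is the square root of the corresponding Schur complement in $\mathsf B\mathsf B^{\mathsf T}$.

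Let $\mathcal N(\mathsf F)$ denote the sum of the absolute log singular values of an invertible matrix $\mathsf F$. The product of the $j$ largest singular values is submultiplicative for each $j$ [18, Sec. 3.3]. Applying this to a product and to its inverse gives

$$\mathcal N(\mathsf F_1\mathsf F_2^{-1})\le\mathcal N(\mathsf F_1)+\mathcal N(\mathsf F_2).$$

Among the possible values of $x_{I^c}$, choose $x^*$ minimizing $\mathcal N(\mathsf D_{x^*}\mathsf B_I)$. This choice depends only on $(\mathsf B,I)$. By (15) and the last inequality, $\|x_{I^c}-x^*\|_1\le2E+n$. Extending $x^*$ by zero on $I$ gives $\|x-x^*\|_1\le3E+3n/2$.

Every integer random variable $Z$ satisfies

$$H(Z)\le t\,\mathbb E|Z|+\log\sum_{z\in\mathbb Z}2^{-t|z|},\qquad t>0. \tag{16}$$

By independence, $H(x)=H(x\mid\mathsf B)\le n+H(x-x^*)$. Apply (16) to each coordinate with $t=1/72$. ∎

## Appendix B: Proof of Theorem 1

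By (3), it suffices to prove (6) and (7) up to $O(1)$ when $P^3>\sigma^2$. We consider users 1 and 2.

*Step 1: The genie.* Let $r_k[i]$ be the smallest number $2^{-j}\sqrt p$, with $j\in\mathbb Z_{\ge0}$, that is at least $\max(|X_k[i]|,\delta)$. Then $\delta\le r_k[i]\le1$, and

$$|X_k[i]|>r_k[i]/2\quad\text{or}\quad r_k[i]<2\delta. \tag{17}$$

Put $\xi_i=\log r_1[i]+a/3$ and $\eta_i=\log r_2[i]+a/3$. These levels lie in $[-a,\ell]$ and differ from $\ell$ by integers. Let $\Gamma=(\xi,\eta,X_3^n,\dots,X_K^n)$. The messages $M_1$ and $M_2$ remain independent given $\Gamma$.

Let $m_1$ be the least $m$ with $c_{2,1}^m>0$. For $1\le i,j\le n$, define

$$V_1[i]=\bigl\lfloor r_2[i+m_1]S_2[i+m_1]/\delta\bigr\rfloor,\qquad\eta'_i=\eta_{i+m_1},\qquad(\mathsf C_1)_{ij}=c_{2,1}^{m_1+i-j}/\bar c_{2,1},$$

where coefficients with $|m|>M$ are zero. The matrix $\mathsf C_1$ is admissible, since its row and column sums are at most one. Also, $V_1^n$ is a function of $(M_1,\Gamma)$. Define $m_2,V_2,\xi',\mathsf C_2$ by exchanging the users, and define $\mu,\nu$ as in Lemma 1.

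*Step 2: A volume bound.* Fix $t\in[0,\infty]$ and abbreviate $r_i=r_1[i]$. Suppose $Q^n$ has entries in the lattice $\delta(\mathbb Z+\jmath\mathbb Z)$ and satisfies

$$|Q_i|^2=|X_1[i]|^2+O(r_i\delta+2^{-t}r_i^2). \tag{18}$$

We claim that

$$\tfrac1nH(Q^n\mid V_1^n,\Gamma)\le\tfrac43a+\mathbb E\bigl[2\langle\xi\rangle-\langle[\mu]_t\rangle\bigr]+O(1). \tag{19}$$

Fix $(V_1^n,\Gamma)$. Put $x_i=|X_1[i]|^2/r_i^2\in[0,1]$ and $\mathsf G=\mathsf D_{\eta'}\mathsf C_1\mathsf D_{2\xi}$, so that

$$\mathsf G_{ij}=r_2[i+m_1]\,(\mathsf C_1)_{ij}\,r_j^2/\delta.$$

The conditioning determines each entry of $\mathsf Gx$ up to $O(1)$. Fix one vector $x^0$ consistent with it.

Any point $y\in\mathbb C^n$ in the lattice cell of a possible $Q^n$ also satisfies (18). Thus $u_i=|y_i|^2/r_i^2$ can be written as $x_i+e_i+e'_i$, with $e_i=O(\delta/r_i)$ and $e'_i=O(2^{-t})$. All scales lie in $[\delta,1]$, so $e$ and $\mathsf Ge$ have entries $O(1)$. Consequently, both $x+e-x^0$ and its image under $\mathsf G$ have Euclidean norm $O(\sqrt n)$.

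In the basis of right singular vectors of $\mathsf G$, this gives

$$\sum_j2^{2[\mu_j]_t}(u-x^0)_j^2=O(n).$$

This ellipsoid has volume $2^{-\sum_j[\mu_j]_t+O(n)}$. By polar coordinates, the possible points $y$ occupy at most $\prod_i\pi r_i^2$ times that volume. Each lattice cell has volume $\delta^{2n}$, and $2\log(r_i/\delta)=4a/3+2\xi_i$. Counting cells proves (19).

*Step 3: Three rate bounds.* Let $Z[i]$ and $\hat X[i]$ be nearest lattice points to $X_1[i](g_0+\jmath S_1[i])$ and $X_1[i]$, respectively. Then $\hat X^n$ satisfies (18) with $t=\infty$. Since $p=1$ or $g_0=1$, we have $g_0^2+S_1[i]^2-1=O(p^2)$. So $Z^n$ satisfies (18) with $t=T\triangleq2b$.

Write $H_1=H(\xi)/n$, $H_2=H(\eta)/n$ and $I_k=H(V_k^n\mid\Gamma)/n$. The Gaussian maximum entropy bound gives

$$I(M_1;Y_1^n\mid Z^n,\Gamma)\le h(Y_1^n-Z^n)-h(N_1^n)=O(n).$$

Also $H(M_1\mid\Gamma)=nR_1-nH_1$. Fano's inequality therefore yields

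$$R_1\le H_1+\tfrac1nI(M_1;Z^n\mid\Gamma)+O(1)+o(1). \tag{20}$$

Given $(M_1,Z^n,\Gamma)$, each $V_2[i]$ has $O(1)$ possible values. Indeed, in the first case of (17), $S_1[i+m_2]$ is known to within $O(\delta/r_1[i+m_2])$. In the second case, which includes all indices outside the block, $V_2[i]$ is bounded. Since $V_2^n$ and $M_1$ are independent given $\Gamma$, it follows that $H(Z^n\mid M_1,\Gamma)\ge nI_2-O(n)$. Thus

$$I(M_1;Z^n\mid\Gamma)\le H(Z^n\mid\Gamma)-nI_2+O(n). \tag{21}$$

Similarly, $(\hat X^n,M_2,\Gamma)$ leaves $O(1)$ values for each $Z[i]$. Hence

$$I(M_1;Z^n\mid\Gamma)\le H(Z^n\mid M_2,\Gamma)\le nI_1+H(\hat X^n\mid V_1^n,\Gamma)+O(n). \tag{22}$$

From here on we omit the terms $O(1)+o(1)$. We obtain from (20)

$$R_1\le H_1+\tfrac43a+2\mathbb E\langle\xi\rangle-I_2, \tag{23}$$

$$R_1\le H_1+\tfrac43a-\mathbb E\langle\eta\rangle+I_1, \tag{24}$$

$$R_1\le H_1+\tfrac43a+\mathbb E\bigl[2\langle\xi\rangle-\langle[\mu]_T\rangle\bigr]+I_1-I_2. \tag{25}$$

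Here (23) uses (21) and the $O(r_i^2/\delta^2)$ possible values of $Z[i]$. Inequality (24) uses (22), (19) with $t=\infty$, and (S1). Inequality (25) uses (21), the bound $H(Z^n\mid\Gamma)\le nI_1+H(Z^n\mid V_1^n,\Gamma)$, and (19). The same three bounds hold with the users exchanged.

*Step 4: Cancelling $I_1$ and $I_2$.* Adding (23) and (24) for both users gives

$$2(R_1+R_2)\le\tfrac{16}3a+2H_1+2H_2+\mathbb E\langle\xi+\eta\rangle.$$

By (16), $2H_1\le\mathbb E\langle\ell-\xi\rangle+O(1)$, and likewise for $H_2$. So $R_1+R_2\le8a/3+\ell=3a-b/2$, which is (6).

Next, add $\lambda$ times (23), $\lambda$ times (24), $1-\lambda$ times (25), and (25) for user 2. This gives

$$(1+\lambda)R_1+R_2\le\tfrac43(2+\lambda)a+\mathbb E\Psi+(1+\lambda)H_1+H_2.$$

The levels of the two users are independent. Apply Lemma 2 to $\mathsf D_{\xi'}\mathsf C_2\mathsf D_{2\eta}$ with $x=\xi'-\ell$, and to its transpose with $x=2(\eta-\ell)$. Since $H(\xi)\le H(\xi')+o(n)$, we get

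$$(1+\lambda)H_1+H_2\le\tfrac18\mathbb E\langle\psi(\nu)\rangle.$$

Lemma 1 now bounds $(1+\lambda)R_1+R_2$ by $\frac43(2+\lambda)a$ plus the maximum in (8). The three resulting values are exactly those of $v_1,v_2,v_3$ in (7). Let $n\to\infty$. ∎

## Appendix C: Proof of Lemma 3

We evaluate (4). Given $(X_k^n,J_k^n,\zeta)$, each noiseless output is known to within $O(p^{3/2}\omega)=O(\delta)$. Hence

$$h(Y_k^n\mid X_k^n,\zeta)\le H(J_k^n)-2na+O(n). \tag{26}$$

Let $m$ and $m'$ index the first nonzero taps of $f_k$ and $c_{k,w}*f_w$. Let $\mathcal F_i$ contain all underlying variables, including $\zeta$ and the noise, except

$$A_k[i-m],\quad A_w[i-m'],\quad W_k[i],\quad\Theta_k[i].$$

Then $\mathcal F_i$ determines $Y_k^{i-1}$. Put

$$u=(f_k*A_k)[i],\qquad g=g_0^2+S_k[i]^2,\qquad Q=(\zeta_k+u+\omega W_k[i])g.$$

The noiseless output has squared modulus $pQ/4$ and an independent uniform phase. Therefore

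$$h(Y_k[i]\mid Y_k^{i-1},\zeta)\ge\log(\pi p/4)+h(Q\mid\mathcal F_i)\ge\log(\pi p/4)-\log\mathbb E\!\int q^2, \tag{27}$$

where $q$ is the conditional density of $Q$. The last step is Jensen's inequality.

Resample $A_k[i-m]$ and $A_w[i-m']$ independently to obtain $u'$ and $g'$, and let $D_k,D_w$ be the absolute changes in these two symbols. Since $S_k[i]\asymp p$, and $p=1$ or $g_0=1$,

$$g\asymp g'\asymp1,\qquad|u-u'|\asymp D_k,\qquad|g-g'|\asymp p^2D_w.$$

The density $q$ is a mixture of uniform densities on intervals of length $\asymp\omega$. So $\mathbb E\int q^2$ is at most $C/\omega$ times the probability that the original and resampled intervals meet. They can meet only if

$$\bigl|(u-u')g+(\zeta_k+u')(g-g')\bigr|\le C\omega. \tag{28}$$

This forces $\omega+D_k\asymp\omega+p^2D_w$. Moreover, none of $u,u',g,g'$ involves $\zeta_k$. Given all other variables, (28) therefore has probability at most

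$$\min\bigl(1,\,C\omega/(p^2D_w)\bigr)=O\bigl(\omega/(\omega+p^2D_w)\bigr).$$

Thus $\mathbb E\int q^2=O(\mathcal E_{k,w})$. Sum (27) over $i$ and subtract (26). ∎

## Appendix D: Proof of Theorem 2

*Step 1: Reduction to seven points.* Suppose $P^3>\sigma^2$ and put $\tau=b/a\in[0,2/3)$. Define

$$v_4=(2a-3b,\ 2a-3b),\qquad v_5=(\tfrac32a-\tfrac14b,\ \tfrac32a-\tfrac14b),$$

$$v_6=(2a-3b,\ a+\tfrac52b),\qquad v_7=(2a-b,\ a-\tfrac32b).$$

Let $\lambda_1=(36\tau-8)/(15\tau-2)$ and $\lambda_2=(6-25\tau)/(4-14\tau)$. Substitution shows that each segment of the following chains satisfies the listed constraint with equality.

| Range of $\tau$ | Chain | Constraints on successive segments |
|---|---|---|
| $[10/43,\,2/3)$ | $v_1,v_2$ | (7) with $\lambda=1/4$ |
| $[2/9,\,10/43]$ | $v_1,v_3,v_2$ | (7) with $\lambda_1$, then with $\lambda_2$ |
| $[2/11,\,2/9]$ | $v_4,v_3,v_2$ | (7) with $\lambda=0$, then with $\lambda_2$ |
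| $[0,\,2/11]$ | $v_5,v_6,v_7$ | (6), then (7) with $\lambda=1$ |

Each chain starts on the diagonal and moves right to the line $x=2a-b$. If $x\ge y$ are the two largest entries of $R\in\mathcal R$, then $(x,y)$ is therefore dominated by a point of the chain. By time sharing and relabeling, it suffices to achieve $(x,y,\dots,y)$, up to the stated gap, for each listed point $(x,y)$.

*Step 2: Power control.* Let $g_0=1$, and let $X_k[i]$ be i.i.d. uniform on the disc of squared radius $p_k\le p$. Conditioning on $S_k^n$ and the noise gives $h(Y_k^n)\ge n\log(\pi p_k)$. Given $X_k[i]$, the interference occupies only the real direction $\jmath X_k[i]$. Bounding the two real components separately in (4), we achieve

$$R_k\ge\log\frac{p_k}{\delta^2}-\log^+\frac{\sqrt{p_k}\,\max_{w\ne k}p_w}{\delta}-O(1). \tag{29}$$

If $P^3\le\sigma^2$, then either $P>1$ and $\mathcal R=\{0\}$, or (29) with all $p_k=p$ achieves the cube up to a constant.

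Now let $P^3>\sigma^2$. The points $v_1,v_2$ are needed only when $b>0$, in which case $g_0=1$. Taking all $p_k=\delta^{2/3}$ gives $v_1$. Taking $p_1=p$ and $p_w=\delta/\sqrt p$ for $w\ne1$ gives $v_2$. This proves case 1.

*Step 3: Alignment.* Suppose there are sets $\Lambda(s)\subset[0,1]$, increasing in $s\in[0,a]$, and a number $\chi\ge1$ with two properties.

- **(A1)** $\Lambda(s)$ has at least $2^s/\chi$ points, and its minimum distance is at least $2^{-s}/\chi$.
- **(A2)** If all interferers of user $k$ take their symbols in $\Lambda(s)$, then $\bar H(J_k)\le s+\log\chi$.

Let $A_k[i]$ be uniform on $\Lambda(s)$ and $A_w[i]$ uniform on $\Lambda(s')$, with all other interferers of user $k$ taking values in $\Lambda(s')$. By (A1),

$$\Pr(D_k=0)\le\chi2^{-s},\qquad\Pr(0<D_k\le z)\le2\chi^2z,$$

and likewise for $D_w$. Conditioning on $D_w$, the event $D_k>0$ contributes $O(\chi^2)$ to (10). The event $D_k=0$ contributes at most $\omega^{-1}\chi2^{-s}\Pr(D_w\le C\omega/p^2)$. Hence

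$$\mathcal E_{k,w}\le C\chi^3\bigl(1+2^{-s-s'}/\omega+2^{-s}/p^2\bigr).$$

By Lemma 3, user $k$ achieves $\Phi(s,s')-4\log\chi-O(1)$, where

$$\Phi(s,s')=2a-b-s'-\max\{0,\ a-\tfrac32b-s-s',\ 2b-s\}.$$

Give user 1 the set $\Lambda(s_1)$ and all others $\Lambda(s_2)$, with $s_1\ge s_2$. The pair $(\Phi(s_1,s_2),\Phi(s_2,s_1))$ yields each remaining point, in the range of $\tau$ where it is needed:

| Point | $s_1$ | $s_2$ |
|---|---|---|
| $v_3$ | $2b$ | $a-7b/2$ |
| $v_4$ | $2b$ | $2b$ |
| $v_5$ | $a/2-3b/4$ | $a/2-3b/4$ |
| $v_6$ | $a-7b/2$ | $2b$ |
| $v_7$ | $a-3b/2$ | $0$ |

It remains to construct the sets. The filters $f_k$ are unit impulses except in case 3.

*Step 4: Cases 2 and 3.* Take $\Lambda(s)=2^{-\lfloor s\rfloor}\mathbb Z\cap[0,1)$ and $\chi=2$, so that (A1) holds. If $K=2$, then $J_k^n$ is a function of $n+2M$ symbols of one user, which gives (A2).

In case 3, take $(f_1,f_2,f_3)=C^{-1}(c_{2,3},c_{1,3},c_{1,2})$ with $C=\max\bar c_{k,w}$. Then

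$$J_1=C^{-1}c_{1,2}*c_{1,3}*(A_2+A_3),$$

and reciprocity gives the analogous identities for $J_2$ and $J_3$. A sum of two symbols takes at most $2^{s+1}$ values, so (A2) holds.

*Step 5: Cases 4 and 6.* Let $t_1,\dots,t_r$ be the distinct nonzero coefficient values. In case 4, first divide them all by one of them. Let $\mathcal G_L$ be the additive group generated by their monomials of degree at most $L$. Let $d=d_L$ be its rank and $e_1,\dots,e_d>0$ a $\mathbb Z$-basis. From now on, constants may depend on $L$. Define

$$\Lambda_q=\Bigl\{\frac{\sum_ju_je_j}{q\sum_je_j}:\ u_j\in\{0,\dots,q-1\}\Bigr\}.$$

This set has $q^d$ points. Each $t_ie_j$ lies in $\mathcal G_{L+1}$. So if all interferers use $\Lambda_q$, then

$$J_k[i]\text{ takes }O(q^{d_{L+1}})\text{ values}. \tag{30}$$

Let $\Lambda(s)=\Lambda_q$ with $q=2^{\lfloor s/d\rfloor}$. These sets are nested.

In case 4, choose $L$ so that $\mathcal G_L$ spans the number field $\mathbb Q(t_1,\dots,t_r)$. Then $d_{L+1}=d$. For a nonzero integer vector $u$ with $\|u\|_\infty\le q$, a fixed integer multiple of $\sum u_je_j$ is a nonzero algebraic integer. Its norm has modulus at least one, and its other $d-1$ conjugates are $O(q)$. Therefore $\Lambda_q$ has minimum distance at least $q^{-d}/C$, and (A1) and (A2) hold with constant $\chi$.

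In case 6, we use the theorem of Kleinbock and Margulis [19] that nondegenerate manifolds are extremal. Applied to the $d=\binom{L+r}{r}$ monomials of degree at most $L$, it gives the following statement. For almost every $(t_1,\dots,t_r)$ and every $L$, the values $e_j$ of these monomials satisfy

$$\Bigl|\sum_ju_je_j\Bigr|\ge C^{-1}\|u\|_\infty^{-d}\qquad\text{for all }u\in\mathbb Z^d\setminus\{0\}.$$

In particular, they form a basis of $\mathcal G_L$, and $\Lambda_q$ has minimum distance at least $q^{-d-1}/C$. Together with (30), this gives (A1) and (A2) with

$$\log\chi=(d_{L+1}/d_L-1)a+O(1)=\frac{ra}{L+1}+O(1).$$

Choose $L$ so that $4r/(L+1)\le\varepsilon$.

*Step 6: Case 5.* Here $p=1$ and $\omega=\delta$. The required points are $v_6=v_7=(2a,a)$ and $v_5=(3a/2,3a/2)$. For the first, use the dyadic sets of Step 4 with $(s_1,s_2)=(a,0)$. Only $A_1$ is random, so the needed instances of (A2) hold for every $K$.

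For the second, take the groups $\mathcal G_L$ of Step 5. Their ranks grow at most polynomially, so $d_{L+1}/d_L<1+\varepsilon$ for some $L$. By (30), we can fix $q$ such that $N=|\Lambda_q|\ge2$ and $J_k[i]$ takes at most $N^{1+\varepsilon}$ values when all users use $\Lambda_q$. Constants may now depend on $\varepsilon$.

Let $l=\lceil a/(2\log N)\rceil$. Let every user draw its symbols from the law of

$$A=\sum_{j=0}^{l-1}\rho_jN^{-2j}A^{(j)}\in[0,1],$$

where the digits $A^{(j)}$ are independent and uniform on $\Lambda_q$. The numbers $\rho_j\in[1/4,1/2]$ are common to all users. Counting the values of $J_k[i]$ one digit at a time gives

$$\bar H(J_k)\le(1+\varepsilon)l\log N\le(1+\varepsilon)a/2+O(1).$$

To select the $\rho_j$, first draw them independently and uniformly. Let $D$ be the distance between two conditionally independent copies of $A$. Their digits first differ at position $j$ with probability at most $N^{-j}$. Given such digits and the other multipliers, their difference has a density bounded by $CN^{2j}$. The conditional mean of $D^{-1/2}$ is then $O(N^j)$. All digits agree with probability $N^{-l}\le\delta^{1/2}$.

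Consequently, some deterministic choice of the $\rho_j$ satisfies $\mathbb E(\delta+D)^{-1/2}\le Cl+1$. The indicator in (10) forces $\delta+D_k\asymp\delta+D_w$, so

$$\mathcal E_{k,w}\le C\,\mathbb E\bigl[(\delta+D_k)^{-1/2}(\delta+D_w)^{-1/2}\bigr]=O(l^2).$$

By Lemma 3, every user achieves

$$\tfrac32a-\tfrac\varepsilon2a-2\log l-O(1)\ge\tfrac32a-\varepsilon a-\Delta_\varepsilon. \qquad ∎$$
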